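# Sharp Minimax Thresholds for Matching Gaussian Samples with an Unknown Joint Law

Claude

*Autonomous unpublished manuscript*

> *Les parfums, les couleurs et les sons se répondent.*
> – Charles Baudelaire, *Correspondances*

**Summary of the contributions**

We observe two descriptions of the same $n$ objects, one in $\mathbb R^p$ and one in $\mathbb R^q$, and the correspondence between them is lost. The descriptions are jointly Gaussian, with arbitrary and unknown mean and covariance. We determine, with sharp constants and for all $p+q=o(n)$, how much mutual information $I$ per object guarantees that the correspondence can be recovered. With $D=pq/n$, the results are the following:

- Exact recovery has the minimax threshold $I=\log n+\sqrt{\log^2n+D\log n}$.
- Almost exact recovery has the minimax threshold given by $I-\frac D2\log(1+2I/D)=\log n$. Below it, no estimator can guarantee a positive fraction of correct matches.
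- The same thresholds hold for shuffled linear regression with Gaussian design and $q$ responses.

## 1 Introduction

Word embeddings of two languages, or measurements of the same cells by two instruments, describe the same objects in unrelated spaces. Aligning them without supervision raises a circular difficulty. The relation between the spaces is learned from matched pairs, and the pairs are found with that relation. This paper computes the statistical price of that circularity for Gaussian data.

**Matching with a known law.** When the joint law is given, maximum likelihood is a linear assignment problem. Exact recovery occurs at $I=2\log n$ and almost exact recovery at $I=\log n$ [1, 2, 3]. For isotropic data in high dimension, the second transition is all-or-nothing [4].

**Matching with an unknown linear map.** For shuffled regression with one response and $p=o(n)$, Lufkin, Wu and Xu [5] show that these two thresholds persist. For several responses, Zhang, Slawski and Li [6] give conditions without sharp constants.

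In Procrustes matching the spaces have the same dimension $d$, all canonical correlations equal $\rho$, and only a rotation is unknown [7, 8]. Niu, Schramm and Xu [9] prove that $\rho^2\gtrsim\max\{\log n/d,\sqrt{\log n/n}\}$ suffices when $d\gg\log n$.

The closest work is [10]. It shows that an arbitrary unknown Gaussian law costs nothing in moderate dimension. It then studies the transition to graph alignment for the rotated equicorrelated family, where it gives an information criterion and a conjectured recovery curve. To our knowledge, the thresholds for an arbitrary law were open as soon as learning the law has a cost.

**Contributions.** We settle this problem for $p+q=o(n)$. Both thresholds come from a single *learning curve*, which gives the information that a predictor can use after seeing a fraction $t$ of the pairs. Its average governs almost exact recovery and its final value governs exact recovery. The regime $pq=o(n\log n)$ overlaps with [5, 10], and the new thresholds appear when $pq\gtrsim n\log n$.

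Section 2 states the result. Section 3 constructs the estimators and Section 4 proves their optimality. The Gaussian computations are gathered in Section 6.

## 2 The matching problem and its two thresholds

### 2.1 Problem statement

Let $\mathcal G(I)$ be the set of nondegenerate Gaussian laws $P$ on $\mathbb R^p\times\mathbb R^q$ under which the two components have mutual information at least $I$, in nats. We write $P_x,P_y$ for the marginals.

Let $\sigma^*$ be a uniform permutation of $[n]$. Given $\sigma^*$, the pairs $(x_i,y_{\sigma^*(i)})$ are independent with law $P$. An estimator $\hat\sigma$ sees the lists $(x_i)$ and $(y_j)$ but does not know $P$. We denote by $\operatorname{ov}(\sigma,\sigma')$ the fraction of indices on which two permutations agree, and we study
$$
\mathsf O_n=\sup_{\hat\sigma}\inf_{P\in\mathcal G(I)}\mathbb E\operatorname{ov}(\hat\sigma,\sigma^*),
\qquad
\mathsf E_n=\sup_{\hat\sigma}\inf_{P\in\mathcal G(I)}\mathbb P(\hat\sigma=\sigma^*).
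$$
The parameters $p,q,I$ depend on $n$.

**Definition 2.1 (Learning curve).** With $D=pq/n$, set
$$
\kappa(t)=\frac{2tI^2}{2tI+D},\qquad
\bar\kappa=\int_0^1\kappa(t)\,dt=I-\frac D2\log\Big(1+\frac{2I}D\Big).
$$

The function $\kappa$ is increasing and concave, so $\kappa(1)/2\le\bar\kappa\le\kappa(1)\le I$.

### 2.2 Main result

**Theorem 2.2 (Minimax thresholds).** *Suppose that $p+q=o(n)$ and fix $\varepsilon\in(0,1)$.*

*(i) If $\bar\kappa\ge(1+\varepsilon)\log n$ then $\mathsf O_n\to1$. If $\bar\kappa\le(1-\varepsilon)\log n$ then $\mathsf O_n\to0$.*

*(ii) If $\kappa(1)\ge(2+\varepsilon)\log n$ then $\mathsf E_n\to1$. If $\kappa(1)\le(2-\varepsilon)\log n$ then $\mathsf E_n\to0$.*

*The same statements hold when $\mathcal G(I)$ is restricted to the regression models $y=B^\top x+z$, with $x,z$ independent standard Gaussian vectors and $\frac12\log\det(\mathrm{Id}+B^\top B)\ge I$.*

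The equation $\kappa(1)=2\log n$ gives the exact recovery threshold in the summary. There are three regimes:

- **Case $pq\ll n\log n$.** The thresholds are $\log n$ and $2\log n$, as for a known law.
- **Case $pq\asymp n\log n$.** Each threshold increases by a constant factor, and they remain distinct.
- **Case $pq\gg n\log n$.** Both thresholds are asymptotic to $\sqrt{pq\log n/n}$. The problem passes directly from no recovery to exact recovery.

**Conventions.** Both $\kappa(1)$ and $\bar\kappa$ increase continuously with $I$, while $\mathcal G(I)$ shrinks. We may therefore assume equality in each hypothesis of the theorem. In particular, $\kappa(1)\asymp\log n$ and $\kappa(1)\le4\log n$.

In the analysis we relabel the $y_j$ so that $\sigma^*$ is the identity. Asymptotic estimates are uniform over $\mathcal G(I)$, and *w.h.p.* means with probability tending to one. For matrices, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

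## 3 From learning to matching

### 3.1 Learning a score from paired samples

We say that $\mathcal N(\mu,\Sigma)$ is *$\theta$-close* to $\mathcal N(\mu',\Sigma')$ if
$$
(1-\theta)\Sigma'\preceq\Sigma\preceq(1+\theta)\Sigma',
\qquad \|\Sigma'^{-1/2}(\mu-\mu')\|\le\theta .
$$
This relation is preserved by surjective affine maps. Choose a sequence $\theta$ with
$$
\theta\to0,\qquad\theta\ge1/\log n,\qquad\theta^4\ge(p+q)/n, \tag{1}
$$
and put $m=\lceil\theta n\rceil$. The learning rule receives a *pilot* of $m$ pairs and a *training set* of $N$ pairs. It is defined whether or not these pairs are correctly matched.

**Strong correlations.** Let $\hat P$ be the Gaussian law with the empirical mean and covariance of the pilot. Choose affine coordinates in each space so that $\hat P$ has standard marginals and a diagonal cross-covariance with entries $\hat\rho_1\ge\hat\rho_2\ge\dots\ge0$. Set $\hat\rho_j=0$ for $j>\min(p,q)$.

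Let $r\ge0$ be the smallest integer such that
$$
\hat I:=-\tfrac12\sum_{j\le r}\log(1-\hat\rho_j^2)\ge\kappa(1)
\qquad\text{or}\qquad \hat\rho_{r+1}<\theta^{1/4}.
$$
For every pilot, this stopping rule gives
$$
\sum_{j\le r}\hat\rho_j^2=O(\log n),\qquad \theta r=O(\theta^{1/2}\log n). \tag{2}
$$
Write $x=(a,u)$ and $y=(b,v)$, where $a,b$ are the first $r$ coordinates. Let $s_0(a,b)$ be the log density ratio, under $\hat P$, between the law of $(a,b)$ and the product of its marginals.

**Weak correlations.** Let $M=\frac1N\sum u_iv_i^\top$, summed over the training set, and let $g=\kappa(N/n)-\hat I$. If $g\le\theta^{1/4}\log n$ or $M=0$, set $\Gamma=0$. Otherwise set
$$
\Gamma=\sqrt{2g}\;M/\|M\|_F .
$$
This is the optimal alignment in the Frobenius-ball formulation of the inner product Gromov–Wasserstein problem ([11, Section 4.2], see also [12]), with a radius dictated by the learning curve. The learned score is
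$$
s(x,y)=s_0(a,b)+u^\top\Gamma v-\tfrac12\|\Gamma^\top u\|^2 .
$$

The first property of this score holds for an arbitrary training set.

**Lemma 3.1 (Independent points have low scores).** *Suppose that $P_y$ is $5\theta$-close to $\hat P_y$. Uniformly over training sets, points $x$ and levels $h\le4\log n$,*
$$
P_y\{y:s(x,y)\ge h\}\le e^{-h+o(\log n)}.
$$

The second property says that correct training data achieve the learning curve.

**Proposition 3.2 (The score attains the learning curve).** *Fix $c>0$ and a pilot such that $P$ is $\theta$-close to $\hat P$. Train on $N\in[cn,n]$ independent samples of $P$.*

*(i) With probability at least $1-e^{-N(\log n)^{1/4}/8}$, the score satisfies, for each fixed $\delta>0$,*
$$
P\{s(x,y)<\kappa(N/n)-\delta\log n\}=o(1).
$$

*(ii) With probability at least $1-e^{-N\theta^2/8}$, the score has the following property. For $k\ge2$ fresh samples of $P$ and any permutation $\pi$ of $[k]$ without fixed points,*
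$$
\mathbb P\Big(\sum_i s(x_i,y_{\pi(i)})\ge\sum_i s(x_i,y_i)\Big)
\le\exp\Big(-\frac k2\big(\kappa(N/n)-o(\log n)\big)\Big),
$$
*uniformly in $k$ and $\pi$.*

These two results are proved in Sections 6.2 and 6.3.

### 3.2 Almost exact recovery

We accept a matching when its large subsets predict the remaining pairs. This combines typicality matching [13] with sequential validation in the sense of Dawid [14]. Fix an integer $L\ge2$. Let $\bar P_y$ be the Gaussian law with the empirical mean and covariance of all the $y_j$.

**Definition 3.3 (Certified permutation).** Given $\sigma$, take $(x_i,y_{\sigma(i)})_{i\le m}$ as the pilot. For $S\subset\{m+1,\dots,n\}$, let $s_S$ be the score trained on $(x_i,y_{\sigma(i)})_{i\in S}$. A row $i>m$ outside $S$ *passes for $S$* if
$$
s_S(x_i,y_{\sigma(i)})\ge\kappa(|S|/n)-L^{-1}\log n .
$$
The permutation is *certified* if:

1. $\bar P_y$ is $3\theta$-close to $\hat P_y$;
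2. for every $S$ whose size is a positive multiple of $\lceil n/L\rceil$, at most $n/L^2$ of these rows fail to pass.

Let $\Omega$ be the event that $\bar P_y$ is $\theta$-close to $P_y$. It holds w.h.p. by Memo 6.1.

**Proposition 3.4 (Counting certified permutations).** *The true permutation is certified w.h.p. There is an absolute constant $C$ such that, for large $n$ and every $T$,*
$$
\mathbb E\big[\mathbf 1_\Omega\,\#\{\sigma\text{ certified with }n-T\text{ cycles}\}\big]
\le\exp\Big(T(\log n-\bar\kappa)+\frac CL\,n\log n\Big). \tag{3}
$$

*Proof.* For the identity, $P$ is $\theta$-close to $\hat P$ w.h.p., and condition 1 then holds on $\Omega$. Condition on such a pilot. By a union bound over at most $2^n$ sets, the conclusion of Proposition 3.2(i) holds w.h.p. for all admissible $S$.

Given a training set with that property, the other rows fail independently with probability $o(1)$. More than $n/L^2$ of them fail with probability at most $2^n\,o(1)^{n/L^2}$. Another union bound over $S$ proves the first claim.

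Now fix $\sigma$ with $c=n-T$ cycles. The pairs of $\sigma$ are dependent, so we choose an order in which most of them contain a fresh point. List the rows cycle by cycle, **shortest cycles first**, writing each cycle as $i,\sigma(i),\sigma^2(i),\dots$ Let $t(i)$ be the position of row $i$.

The $j$-th cycle ends at a position at most $jn/c$. Since $\kappa$ is increasing,
$$
\sum_{i\text{ not last in its cycle}}\kappa\Big(\frac{t(i)}n\Big)
\ \ge\ \sum_{t=1}^n\kappa\Big(\frac tn\Big)-\sum_{j=1}^c\kappa\Big(\frac jc\Big)
\ \ge\ T\bar\kappa-\kappa(1). \tag{4}
$$

Remove the pilot rows from the list and cut the rest into consecutive blocks of size $\lceil n/L\rceil$. Let $S(i)$ be the union of the blocks preceding that of $i$. For large $n$ we have $|S(i)|\ge t(i)-2n/L$.

Put $J_0=[m]\cup\sigma([m])$. Call a row $i>m$ *free* if it is not last in its cycle, $\sigma(i)\notin J_0$, and $S(i)\ne\emptyset$. Let $\mathcal F_t$ be generated by the true pairs $(x_j,y_j)$ with $j\in J_0$ or $t(j)\le t$.

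For every row $j$ we have $t(\sigma(j))\le t(j)+1$. Hence, for a free row $i$, both $x_i$ and $s_{S(i)}$ are $\mathcal F_{t(i)}$-measurable. The point $y_{\sigma(i)}$ is independent of $\mathcal F_{t(i)}$ and is $\mathcal F_{t(i)+1}$-measurable.

On $\Omega$, condition 1 implies that $P_y$ is $5\theta$-close to $\hat P_y$, which is an event in $\mathcal F_0$. On that event, Lemma 3.1 and successive conditioning show that all rows $i$ of a given set $F$ of free rows pass for $S(i)$ with probability at most
$$
\exp\Big(-\sum_{i\in F}\kappa(|S(i)|/n)+\frac2L\,n\log n\Big).
$$

There are fewer than $L$ distinct nonempty sets $S(i)$. If $\sigma$ is certified, some such $F$ therefore contains all but $O(n/L)$ of the rows summed in (4). Replacing $t(i)$ by $|S(i)|$ costs at most $\lceil2n/L\rceil\kappa(1)$ in total, by monotonicity and telescoping. A union bound over $F$ gives
$$
\mathbb P(\Omega,\ \sigma\text{ certified})\le\exp\big(-T\bar\kappa+O(L^{-1}n\log n)\big).
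$$

The number of permutations with $n-T$ cycles is the $T$-th elementary symmetric polynomial in $1,\dots,n-1$. It is at most $2^nn^T$, which proves (3). ∎

*Proof of the positive part of Theorem 2.2(i).* Output any certified permutation, if one exists. By Proposition 3.4, w.h.p. one exists and every certified permutation has $T\le2Cn/(\varepsilon L)$. Such a permutation moves at most $2T$ indices.

Letting $L$ grow sufficiently slowly gives an estimator $\tilde\sigma$ and a sequence $\eta\to0$ such that $\tilde\sigma$ makes at most $\eta n$ errors w.h.p., uniformly over $\mathcal G(I)$. ∎

### 3.3 Exact recovery

To compare two permutations, we train on the pairs that they share. If one of them is the truth, all these pairs are correct.

*Proof of the positive part of Theorem 2.2(ii).* Here $\bar\kappa\ge(1+\varepsilon/2)\log n$, so $\tilde\sigma$ and $\eta$ are available. Choose a new $\theta$ satisfying (1) and $\theta^4\ge H(2\eta)$, where $H$ is the binary entropy.

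Two distinct permutations $\sigma,\sigma'$ within Hamming distance $\eta n$ of $\tilde\sigma$ agree on a set $S$ of size at least $(1-2\eta)n$. Use the first $m$ common pairs as the pilot and the others for training. Say that $\sigma$ *beats* $\sigma'$ if
$$
\sum_{i\notin S}s(x_i,y_{\sigma(i)})>\sum_{i\notin S}s(x_i,y_{\sigma'(i)}).
$$
Output the permutation in this Hamming ball that beats all the others, if there is one. There is at most one.

There are at most $e^{\theta^4n}$ sets $S$ of size at least $(1-2\eta)n$. For each of them, using the true pairs in $S$, the pilot condition and Proposition 3.2(ii) fail with probability at most $2e^{-c\theta^3n}$. Thus w.h.p. they hold for all these sets.

If $\sigma'$ moves $k\le2\eta n$ indices, the corresponding $k$ true pairs are independent of the pairs at its fixed points. Moreover, concavity gives $\kappa(N/n)\ge(1-o(1))\kappa(1)$. The probability that the identity fails to beat some such $\sigma'$ is therefore at most
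$$
o(1)+\sum_{k\ge2}n^k\,n^{-k(1+\varepsilon/2-o(1))}=o(1).
$$
The identity lies in the ball w.h.p., which finishes the proof. ∎

## 4 Least favourable laws and relation with Gromov–Wasserstein

### 4.1 The prior

Put $\gamma=2I/D$, so that
$$
\kappa(1)=\frac{I\gamma}{1+\gamma},\qquad\bar\kappa=\frac D2\big(\gamma-\log(1+\gamma)\big).
$$
By passing to subsequences, it suffices to treat two cases. In both we use the regression model $y=B^\top x+z$.

- **Case $\gamma\to\infty$.** Here $\bar\kappa\sim\kappa(1)\sim I$. Take the known matrix $B=\beta e_1e_1^\top$ with $\frac12\log(1+\beta^2)=I$.
- **Case $\gamma=O(1)$.** Here $D\gamma^2\asymp\log n$, so $pq\to\infty$. Give $B$ independent $\mathcal N(0,\tau)$ entries, with $\tau\sim\gamma/n$.

In the second case, w.h.p. $\|B\|_{\rm op}^2=O(\tau(p+q))=o(1)$ and $\|B\|_F^2\sim\tau pq$. The mutual information is then $(1+o(1))\tau pq/2$. We can thus choose $\tau\sim\gamma/n$ so that $P\in\mathcal G(I)$ w.h.p. It now suffices to prove impossibility under these priors.

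**Remark 4.1.** Let $X$ have rows $x_i^\top$ and put $R=(X^\top X+\tau^{-1}\mathrm{Id})^{-1}$. In the second case, integrating out $B$ gives a posterior on $\sigma$ proportional to
$$
\exp\Big(\tfrac12\Big\|\sum_iR^{1/2}x_i\,y_{\sigma(i)}^\top\Big\|_F^2\Big).
$$
Its mode is the inner product Gromov–Wasserstein matching between the clouds $(R^{1/2}x_i)$ and $(y_j)$ [11].

The following two properties are proved in Sections 6.4 and 6.5.

**Proposition 4.2 (Posterior mass of the truth).** *W.h.p. the posterior probability of $\sigma^*$ is at most $\exp(n\bar\kappa-n\log n+o(n\log n))$.*

**Proposition 4.3 (A transposition wins).** *If $\kappa(1)=(2-\varepsilon)\log n$, then w.h.p. some transposition of $\sigma^*$ has a strictly larger posterior probability than $\sigma^*$.*

### 4.2 The impossibility results

The posterior mode maximizes the probability of exact recovery. Proposition 4.3 therefore proves the negative part of Theorem 2.2(ii). For part (i), we use the standard comparison with a posterior sample (see e.g. [15]) and apply the count (3) again.

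*Proof of the negative part of Theorem 2.2(i).* Let $\bar\kappa=(1-\varepsilon)\log n$ and draw $\sigma'$ from the posterior. The pairs $(\text{data},\sigma')$ and $(\text{data},\sigma^*)$ have the same law. Hence w.h.p. $\sigma'$ is certified and has posterior mass at most $\exp(-(\varepsilon-o(1))n\log n)$.

Fix $\alpha>0$. A permutation with overlap at least $\alpha$ with the truth has $T\le(1-\alpha)n$. By (3),
$$
\mathbb P\big(\operatorname{ov}(\sigma',\sigma^*)\ge\alpha\big)
\le o(1)+\exp\big((-\alpha\varepsilon+C/L+o(1))\,n\log n\big).
$$
Taking $L>C/(\alpha\varepsilon)$ shows that $\mathbb E\operatorname{ov}(\sigma',\sigma^*)\to0$.

Let $w_{ij}$ be the posterior probability that $\sigma^*(i)=j$. For every estimator, Cauchy–Schwarz gives
$$
\mathbb E\operatorname{ov}(\hat\sigma,\sigma^*)
=\mathbb E\frac1n\sum_iw_{i\hat\sigma(i)}
\le\Big(\mathbb E\frac1n\sum_{i,j}w_{ij}^2\Big)^{1/2}
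=\big(\mathbb E\operatorname{ov}(\sigma',\sigma^*)\big)^{1/2}\to0.\qquad∎
$$

## 5 Discussion and conclusion

For $p+q=o(n)$, the first-order cost of an unknown Gaussian law depends on the dimensions only through $pq/n$. It vanishes exactly when $pq=o(n\log n)$. Unknown means and marginal covariances add nothing to the cost of an unknown regression matrix.

Our estimators search over permutations, so the result is statistical and gives no efficient algorithm. Dimensions proportional to $n$ are not covered, because a small pilot no longer estimates the covariance there. The ordering argument in Proposition 3.4 uses Gaussianity only through the properties of the score, and it may be useful for other model classes.

## 6 Proofs of claims

### 6.1 Gaussian tools

> **Memo 6.1 (Standard facts [16, 17, 18]).**
>
> **(a) Empirical moments.** Take $N$ samples of a nondegenerate Gaussian law in $\mathbb R^d$, and $t\in(0,1/2)$ with $t^2N\ge Cd$. With probability at least $1-e^{-ct^2N}$, this law and the Gaussian law with the empirical moments are $t$-close to each other. A standard Gaussian $d_1\times d_2$ matrix has operator norm $O(\sqrt{d_1+d_2})$ with probability $1-e^{-(d_1+d_2)}$.
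>
> **(b) Isoperimetry.** If a set has standard Gaussian measure at least $\delta$, its $\varrho$-neighbourhood has measure at least $1-e^{-\varrho^2/8}$ whenever $\varrho^2\ge8\log(1/\delta)$.
>
> **(c) Quadratic forms.** Let $\xi$ be Gaussian, with mean of bounded norm and covariance of bounded operator norm. Then $\xi^\top A\xi$ has variance $O(\|A\|_F^2)$. For $t\ge1$, it is within $O(t\|A\|_F)$ of its mean with probability at least $1-e^{-t}$.
>
> **(d) Gärtner–Ellis.** Suppose that $J\to\infty$ and $J^{-1}\log\mathbb Ee^{\lambda Z}\to\mu\lambda+\nu\lambda^2/2$ for every real $\lambda$, with $\nu>0$. Then $J^{-1}\log\mathbb P(Z\le tJ)\to-(\mu-t)^2/(2\nu)$ for every $t<\mu$.

**Lemma 6.2 (Change of measure).** *Let the Gaussian law $Q'$ be $O(\theta)$-close to $Q$, with covariances differing by a matrix of rank $O(r+1)$. For every $k$ and every event $A$,*
$$
Q'^{\otimes k}(A)\le e^{k\,o(\log n)}\,Q^{\otimes k}(A)^{1-\sqrt\theta}.
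$$

*Proof.* Make $Q$ standard and diagonalize the covariance of $Q'$. Put $\alpha=\theta^{-1/2}$. For a coordinate with law $\mathcal N(\mu,1+\delta)$, the $\alpha$-th moment of its density ratio is
$$
(1+\delta)^{(1-\alpha)/2}\,(1-(\alpha-1)\delta)^{-1/2}
\exp\Big(\frac{\alpha(\alpha-1)\mu^2}{2(1-(\alpha-1)\delta)}\Big).
$$
Its logarithm is $O(\alpha|\delta|+\alpha^2\mu^2)$. Summing over coordinates and using (2), we get $\log\|dQ'/dQ\|_{L^\alpha(Q)}=O(\theta(r+1))=o(\log n)$. Hölder's inequality concludes. ∎

**Lemma 6.3 (Weak bilinear forms).** *Let $(u_i,v_i)_{i\le k}$ be i.i.d. centred Gaussian pairs. Suppose that their marginal covariances are within $o(1)$ of the identity in operator norm, and that their cross-covariance $K$ has $\|K\|_{\rm op}=o(1)$. If $\|\Gamma\|_{\rm op}=o(1)$ and $\|A\|_{\rm op}=O(1)$, then, uniformly in $k$,*
$$
\log\mathbb E\exp\Big(\sum_{i,j}A_{ij}u_i^\top\Gamma v_j\Big)
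=\operatorname{tr}(A)\langle\Gamma,K\rangle+\big(\tfrac12+o(1)\big)\|A\|_F^2\|\Gamma\|_F^2 .
$$

*Proof.* Write the exponent as $Z=\xi^\top G\xi$, with $\xi$ standard, $G$ symmetric and $\|G\|_{\rm op}=o(1)$. Then
$$
\log\mathbb Ee^Z=-\tfrac12\log\det(\mathrm{Id}-2G)=\mathbb EZ+(\tfrac12+o(1))\operatorname{Var}Z.
$$
The mean is $\operatorname{tr}(A)\langle\Gamma,K\rangle$. Isserlis' formula gives two terms for the variance. The one involving the marginal covariances is $(1+o(1))\|A\otimes\Gamma\|_F^2$. The other is at most $\|K\|_{\rm op}^2\|A\otimes\Gamma\|_F^2$ in absolute value. ∎

### 6.2 Proof of Lemma 3.1 – Independent points have low scores

For fixed $x$, the function $e^{s(x,\cdot)}$ has mean one under $\hat P_y=\mathcal N(0,\mathrm{Id})$. Hence $\hat P_y(s\ge h)\le e^{-h}$.

The event depends on $y$ only through $b$ and $\langle\Gamma^\top u,v\rangle$, that is, through a projection of dimension at most $r+1$. Apply Lemma 6.2 to the projected laws. ∎

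### 6.3 Proof of Proposition 3.2 – The score attains the learning curve

Work in the coordinates of the pilot and let $K=\operatorname{Cov}_P(u,v)$. Let $\theta\le\lambda\le(\log n)^{1/8}$. We first show that, with probability at least $1-e^{-\lambda^2N/8}$,
$$
\begin{gathered}
\hat I+\tfrac12\|\Gamma\|_F^2\ge\kappa(N/n)-o(\log n),\qquad
\langle\Gamma,K\rangle\ge(1-o(1))\|\Gamma\|_F^2,\\
\|\Gamma\|_{\rm op}=O(\theta^{1/4}+\lambda+\lambda^2).
\end{gathered}\tag{5}
$$
If $g\le\theta^{1/4}\log n$, then $\Gamma=0$ and (5) is immediate. In Steps 1 and 2 we assume $g>\theta^{1/4}\log n$.

**Step 1: the remaining information lies in $K$.** Since $\hat I<\kappa(1)$, all unused $\hat\rho_j$ are below $\theta^{1/4}$. Closeness then gives $\|K\|_{\rm op}=O(\theta^{1/4})$. The mutual information of $u$ and $v$ is therefore $(\frac12+o(1))\|K\|_F^2$.

Write $\Sigma$ for covariances under $P$. Fischer's inequality gives $\log\det\Sigma_x\le\log\det\Sigma_u+\theta r$, and likewise for $y$. Under $\hat P$, the pairs $(a,b)$ and $(u,v)$ are independent. Monotonicity of Schur complements thus gives
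$$
\log\det\Sigma_{(x,y)}\ge\log\det\Sigma_{(u,v)}-2\hat I+2r\log(1-\theta).
$$
Combining these inequalities,
$$
I\le\hat I+(\tfrac12+o(1))\|K\|_F^2+O(\theta r).
$$
By (2) we have $I-\hat I\ge g\gg\theta r$. With (1), this yields
$$
\|K\|_F^2\ge(2-o(1))(I-\hat I)\ge(\log n)^{3/4}. \tag{6}
$$

**Step 2: the direction of $M$.** Stack the training vectors as rows of $U$ and $V$, and put $E=U^\top V/N-K$. The means of $u$ and $v$ have norm at most $\theta$, so
$$
\mathbb E\|E\|_F^2\le\theta^4+N^{-1}\big(\mathbb E\|u\|^4\,\mathbb E\|v\|^4\big)^{1/2}
\le(1+o(1))\frac{pq}N+o(1).
$$
Consider the event on which
$$
\|U\|_{\rm op},\|V\|_{\rm op}\le2\sqrt N,\quad
\|E\|_{\rm op}\le\theta,\quad
|\langle E,K\rangle|\le\|K\|_F,\quad
\|E\|_F^2\le(1+\theta)\,\mathbb E\|E\|_F^2 .
$$
By Markov's inequality, the last condition has probability at least $\theta/(1+\theta)$. By Memo 6.1(a) and (c), the others fail with probability $O(1/N)$. The event therefore has probability at least $\theta/2$.

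The pair $(U,V)$ is a $2$-Lipschitz affine image of a standard Gaussian matrix. By Memo 6.1(b), with probability at least $1-e^{-\lambda^2N/8}$ it lies within Frobenius distance $2\lambda\sqrt N$ of this event. In that case
$$
M=K+E_0+E_1,
$$
where $E_0$ satisfies the three bounds on $E$ above and $\|E_1\|_F\le8\lambda+4\lambda^2$. By (6), $\|E_1\|_F=o(\|K\|_F)$. Hence
$$
\langle M,K\rangle\ge(1-o(1))\|K\|_F^2,\qquad
\|M\|_F^2\le(1+o(1))\Big(\|K\|_F^2+\frac{pq}N\Big).
$$

The function $\psi(w)=w^2/(w+pq/N)$ is increasing and $1$-Lipschitz, and $\psi(2I)=2\kappa(N/n)$. With (6),
$$
\frac{\langle M,K\rangle^2}{\|M\|_F^2}\ge(1-o(1))\,\psi(2I-2\hat I)\ge(1-o(1))\,2g .
$$
Since $\|\Gamma\|_F^2=2g$, the first two claims of (5) follow. Also $\|M\|_F\ge(1-o(1))\|K\|_F\ge(1-o(1))\sqrt{2g}$. Thus $\|\Gamma\|_{\rm op}\le(1+o(1))\|M\|_{\rm op}$, which gives the third.

**Step 3: proof of (i).** Take $\lambda=(\log n)^{1/8}$. Put $\xi_j^\pm=(a_j\pm b_j)/\sqrt{2(1\pm\hat\rho_j)}$. Under $P$, the law of these variables is $\theta$-close to standard, and
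$$
s_0=\hat I+\sum_{j\le r}\frac{\hat\rho_j}2\big((\xi_j^+)^2-(\xi_j^-)^2\big).
$$
By (2) and (5),
$$
\mathbb E_Ps\ge\hat I+\langle\Gamma,K\rangle-\tfrac12\|\Gamma\|_F^2-o(\log n)\ge\kappa(N/n)-o(\log n).
$$
Memo 6.1(c) bounds the variance by
$$
O\Big(\sum_{j\le r}\hat\rho_j^2+\|\Gamma\|_F^2(1+\|\Gamma\|_{\rm op}^2)\Big)=O((\log n)^{3/2}).
$$
Chebyshev's inequality proves (i).

**Step 4: proof of (ii).** Take $\lambda=\theta$. Let $P^\circ$ make $(a,b)$ and $(u,v)$ independent, the first with its law under $\hat P$ and the second with the centred version of its law under $P$. Then $P$ is $O(\theta)$-close to $P^\circ$, and their covariances differ by a matrix of rank at most $4r$. By Lemma 6.2, it suffices to prove the bound under $P^\circ$.

Apply Markov's inequality to the exponential of half the score difference. The terms $\|\Gamma^\top u_i\|^2$ cancel, and the expectation factors into a strong part and a weak part.

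For the strong part we use the cycle bound of [1]. Let $\mathcal T$ be the operator with kernel $e^{s_0/2}$ on the standard Gaussian $L^2$ space. A cycle of length $\ell\ge2$ contributes
$$
\operatorname{tr}\big((\mathcal T\mathcal T^*)^\ell\big)\le\Big(\operatorname{tr}\big((\mathcal T\mathcal T^*)^2\big)\Big)^{\ell/2}.
$$
In sum and difference coordinates, a transposition changes the sign of the correlations of the differences. Its contribution is therefore the Bhattacharyya coefficient $\prod_{j\le r}(1-\hat\rho_j^2)^{1/2}=e^{-\hat I}$. So the strong factor is at most $e^{-k\hat I/2}$.

If $\Gamma=0$, the weak factor is one. Otherwise, Step 1 and (5) allow us to apply Lemma 6.3 with $A=(\Pi-\mathrm{Id})/2$, where $\Pi$ is the matrix of $\pi$. Here $\operatorname{tr}A=-k/2$ and $\|A\|_F^2=k/2$. The weak factor is thus at most $\exp(-(\frac14-o(1))k\|\Gamma\|_F^2)$. The first inequality of (5) finishes the proof. ∎

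### 6.4 Proof of Proposition 4.2 – Posterior mass of the truth

Let $Q$ be a reference law for the data that is invariant under permutations of the $y_j$. Let $\Lambda(\sigma)$ be the density with respect to $Q$ of the data given $\sigma^*=\sigma$, with $B$ integrated out.

The posterior mass of $\sigma^*$ is $\Lambda(\sigma^*)/(n!\,Z)$, where $Z$ is the density of the data with respect to $Q$. Since $\mathbb P(Z\le1/n)\le1/n$, it suffices to show that $\log\Lambda(\sigma^*)\le(1+o(1))n\bar\kappa$ w.h.p.

**Case $\gamma\to\infty$.** Take $Q=(P_x\otimes P_y)^{\otimes n}$. Then $\log\Lambda(\sigma^*)$ is a sum of $n$ independent variables with mean $I\sim\bar\kappa$ and variance at most one.

**Case $\gamma=O(1)$.** Under $Q$, keep the law of $X$ and let the $y_j$ be independent $\mathcal N(0,(1+\tau p)\mathrm{Id})$ vectors, independent of $X$. In the model, given $X$, the $q$ response columns are independent with covariance $\mathrm{Id}+\tau XX^\top$.

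Let $\nu_1,\dots,\nu_n$ be the eigenvalues of this matrix divided by $1+\tau p$. The conditional mean and variance of $\log\Lambda(\sigma^*)$ are
$$
\frac q2\sum_j(\nu_j-1-\log\nu_j)\qquad\text{and}\qquad\frac q2\sum_j(\nu_j-1)^2 .
$$
W.h.p. all eigenvalues of $X^\top X$ are $(1+o(1))n$. Then $p$ of the $\nu_j$ equal $1+(1+o(1))\gamma$. The others equal $1+O(\gamma p/n)$ and contribute $o(pq\gamma^2)$ to both expressions.

The mean is therefore $(1+o(1))n\bar\kappa$, and the variance is $O(pq\gamma^2)=O(n\log n)$. Chebyshev's inequality concludes in both cases. ∎

### 6.5 Proof of Proposition 4.3 – A transposition wins

As in [1, 3, 15], we look for a favourable transposition.

**Case $\gamma\to\infty$.** Only the first coordinates matter, and $\beta\le n^{2-\varepsilon/2}$ for large $n$. Split the rows into $\lfloor n^{\varepsilon/8}\rfloor$ groups of nearly equal size. By the birthday bound, each group contains, with probability $1-o(1)$, two rows with $|x_{i1}-x_{j1}|\le n^{-2+\varepsilon/2}$.

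For such a pair, the noise reverses the order of the responses with probability at least $\mathbb P(\mathcal N(0,2)>1)$. The groups are independent, so w.h.p. some pair is reversed. Swapping it strictly increases the likelihood.

**Case $\gamma=O(1)$.** Let $X_1$ consist of the first $n_1=\lfloor n^{1-\varepsilon/10}\rfloor$ rows of $X$, and $X_0$ of the others. In this proof, $\Gamma$ is the posterior mean of $B$ given the true pairs with index above $n_1$. Put
$$
R_0=(X_0^\top X_0+\tau^{-1}\mathrm{Id})^{-1},\qquad J=2\kappa(1).
$$
Given $X_0$, the matrices $\Gamma$ and $B-\Gamma$ are independent. Their columns are independent centred Gaussian vectors, with covariances $\tau\mathrm{Id}-R_0$ and $R_0$ respectively. W.h.p. every eigenvalue of $\tau\mathrm{Id}-R_0$ is $(1+o(1))\tau\gamma/(1+\gamma)$. Consequently, w.h.p.,
$$
\|\Gamma\|_F^2\sim\langle\Gamma,B\rangle\sim J,\qquad\|\Gamma\|_{\rm op}+\|B\|_{\rm op}=o(1). \tag{7}
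$$

*A pair with a negative margin.* Condition on $B$ and $\Gamma$ satisfying (7). For $i<j\le n_1$ set
$$
\Delta_{ij}=(x_i-x_j)^\top\Gamma(y_i-y_j).
$$
For every fixed real $\lambda$, Lemma 6.3 gives
$$
\log\mathbb Ee^{\lambda\Delta_{12}}=J(2\lambda+2\lambda^2+o(1)),\qquad
\log\mathbb Ee^{\lambda(\Delta_{12}+\Delta_{13})}=J(4\lambda+5\lambda^2+o(1)).
$$
Memo 6.1(d) with $t\uparrow0$, and Markov's inequality with $\lambda=-2/5$, yield
$$
p_1:=\mathbb P(\Delta_{12}\le-1)\ge e^{-(1/2+o(1))J},\qquad
p_2:=\mathbb P(\Delta_{12}\le-1,\ \Delta_{13}\le-1)\le e^{-(4/5-o(1))J}.
$$
Since $J=(4-2\varepsilon)\log n$, we have $n_1^2p_1\to\infty$ and $p_2/(n_1p_1^2)\to0$. Disjoint pairs give independent events. By the second moment method, w.h.p. some $\Delta_{ij}$ is at most $-1$.

*Passing to the full posterior.* Fix $i<j\le n_1$. Replace these two samples by their sum and difference, each divided by $\sqrt2$. Given $B$, the resulting $n$ samples are again i.i.d. Write $(x^-,y^-)$ for the difference sample. The transposition replaces $y^-$ by $-y^-$ and changes nothing else.

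Let $B_{ij}$ and $R_{ij}$ be the posterior mean and column covariance of $B$ given the other $n-1$ samples. Given those samples and $x^-$, the vector $y^-$ is an isotropic Gaussian centred at $B_{ij}^\top x^-$. The transposition therefore wins exactly when
$$
(x^-)^\top B_{ij}\,y^-=\tfrac12\Delta_{ij}+(x^-)^\top Wy^-<0,\qquad W=B_{ij}-\Gamma .
$$
It remains to show that the last term is $o(1)$ simultaneously for all pairs.

Condition on $X$ and on the responses with index above $n_1$. Then $W$ and $B-B_{ij}$ are independent centred Gaussian matrices. Their column covariances are $R_0-R_{ij}$ and $R_{ij}$, both at most $\tau\mathrm{Id}$. The resolvent identity gives $\operatorname{tr}(R_0-R_{ij})\le\tau^2\|X_1\|_F^2$.

W.h.p. $\|X_1\|_F^2\le2n_1p$ and $\|\Gamma\|_F^2=O(\log n)$. On this event, the conditional mean of $\|W\|_F^2$ is $O(\tau^2n_1pq)=O(n^{-\varepsilon/10}\log n)$. Recall that $\tau=O(1/n)$. Gaussian tail bounds then give, with probability $1-O(n^{-3})$,
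$$
\|W\|_F^2=O(n^{-\varepsilon/10}\log^2n),\qquad
\langle W,B\rangle=\langle W,\Gamma\rangle+\|W\|_F^2+\langle W,B-B_{ij}\rangle=o(1).
$$

Finally, given $B$ and the other $n-1$ samples, $(x^-,y^-)$ is a fresh sample. When $\|B\|_{\rm op}\le1$, Memo 6.1(c) gives
$$
(x^-)^\top Wy^-=\langle W,B\rangle+O(\|W\|_F\log n)
$$
with probability at least $1-n^{-3}$. A union bound over the pairs shows that all these terms are $o(1)$ w.h.p. A pair with $\Delta_{ij}\le-1$ thus gives a winning transposition. ∎
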